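\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Short Proof of the Slow SDE for Adam:\\ One Step at a Time Near the Minimizer Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a manifold of minimizers, Adam and other adaptive gradient methods with learning rate $\eta$ follow a \emph{slow SDE} for $O(\eta^{-2})$ steps. This is the main theorem of Li, Wen and Lyu (2025), who bound the weak error by $\widetilde O(\eta^{1/4})$. Their proof groups the steps into blocks of two sizes and imports moment estimates developed for Local SGD. In this paper, we give a short, self-contained proof that examines one step at a time. A change of variable removes the momentum, one exponential moment inequality keeps the iterates near the manifold, and one Taylor expansion produces the SDE. Under the same assumptions, we obtain error $O(\eta^{1/2})$, for $C^2$ test functions and with no burn-in. The printed formula for the SDE needs a correction, which we state and justify. The correction leaves the implicit regularizers under label noise unchanged.
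\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. When the minimizers form a manifold $\Gamma$, this choice is still being made after the loss has converged, because gradient noise moves the iterates along $\Gamma$. For SGD with learning rate $\eta$, \citet{li2022} described this motion over $O(\eta^{-2})$ steps by a stochastic differential equation on $\Gamma$. \citet{gu2023} called it the \emph{slow SDE} and bounded the approximation error.

\citet{li2025} extended the description to a class of adaptive gradient methods (AGMs) modeled on Adam \citep{kingma2015}. From it they deduced that, under label noise, Adam reduces $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$, where $H$ is the Hessian, while SGD reduces $\mathrm{tr}(H)$.

The proof of their approximation theorem is long. It fills three appendices, and its central moment calculation rests on Lemmas I.36 and I.37 of \citet{gu2023}, which conclude another long analysis. We show that most of this work can be avoided.

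\paragraph{Our Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:theory}, we state the slow SDE approximation with error $O(\eta^{1/2})$, valid from the first iteration. The main theorem of \citet{li2025} follows in both of its versions, their Theorems 4.1 and B.1. Their displayed SDE has to be corrected for the theorem to hold, as we explain in Section~\ref{sec:interpretation}.
\item In Appendices~\ref{app:zone}--\ref{app:sde}, we give the complete proof. It needs no blocks of steps, no calculation of the covariance of the displacement from $\Gamma$, no auxiliary loss, and no regularity theory for the Kolmogorov equation.
\item The proof takes no lemma from the literature on slow SDEs. Beyond calculus, it uses the inverse function theorem in Banach spaces, tubular neighborhoods, Hoeffding's lemma, and basic It\^o calculus with bounded Lipschitz coefficients.
\end{enumerate}

\section{Related Work}

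\paragraph{Slow SDEs for SGD.}
\citet{blanc2020} and \citet{damian2021} showed that label noise drives SGD towards flat minimizers. \citet{li2022} derived the limiting diffusion from a theorem of \citet{katzenberger1991}, without a rate. The idea of projecting along the deterministic flow, so that the large drift cancels, is Katzenberger's, and our proof is built on it too. \citet{gu2023} obtained the rate $\widetilde O(\eta^{1/4})$ for Local SGD by computing moments over blocks of steps. \citet{wang2024} showed that momentum does not change the limit.

\paragraph{Slow SDEs for Adam.}
\citet{li2025} treat the regime $1-\beta_2=\Theta(\eta^2)$ by the block method. Theirs is the only earlier proof of a quantitative bound for AGMs that we know of. The closest later work is that of \citet{zhang2026}, who find the limits for $1-\beta_2=\Theta(\eta^\alpha)$ with $1\le\alpha<2$. They adapt Katzenberger's framework, and they also use a stopping argument and a momentum correction. Their approximation results are asymptotic and concern other regimes, so they do not imply the theorem considered here.

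\paragraph{Proof Techniques.}
Each of our tools has a classical source. The shifted iterate is standard for the heavy-ball method \citep{ghadimi2015,liu2020}. Recursions for exponential moments appear in \citet{hajek1982} and, for SGD, in \citet{harvey2019}. Smoothness of the flow projection is usually quoted from \citet{falconer1983}; we prove what we need by the path-space method of \citet{irwin1970}. The formulas for its second derivative follow the calculations of \citet{parsons2017} and \citet{li2022}. Our last step is Lindeberg's replacement argument \citep[see][]{trotter1959}, which also underlies weak error bounds for numerical schemes and for SGD \citep{talay1990,li2019}. Our contribution is to show that these tools, applied to single steps, already give the quantitative theorem.

\section{Preliminaries}

\paragraph{Notations.}
We write $|\cdot|$ for Euclidean norms and $\Gamma^r:=\{\theta:\dist(\theta,\Gamma)\le r\}$. The symbol $\partial$ denotes differentiation in the parameter $\theta\in\R^d$. For a matrix $M$, put $\partial^2F[M]:=\sum_{i,j}M_{ij}\partial_i\partial_jF$ and $\nabla^3\cL[M]:=\partial^2(\nabla\cL)[M]$. A function is $C^r$ on a closed set if it has a $C^r$ extension to an open neighborhood. Expectation given the history up to time $k$ is denoted by $\E_k$.

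\paragraph{Loss Functions.}
Let $\ell(\theta;\xi)$ be the loss on a random training sample $\xi$, and let $\cL(\theta):=\E\,\ell(\theta;\xi)$. The stochastic gradient $\nabla\ell(\theta;\xi)$ has mean $\nabla\cL(\theta)$ and covariance $\Sigma(\theta)$. All assumptions below are among those of \citet{li2025}.

\begin{assumption}\label{as:smooth}
Both $\cL$ and $\Sigma^{1/2}$ are $C^5$ on $\R^d$, and $|\nabla\ell(\theta;\xi)|\le R$ almost surely for every $\theta$.
\end{assumption}

\paragraph{Manifold Assumption.}
The minimizers form a manifold, across which the loss is nondegenerate.

\begin{assumption}\label{as:manifold}
The set $\Gamma\subset\R^d$ is a compact $C^\infty$ submanifold without boundary, and it is the set of minimizers of $\cL$ in some open neighborhood of $\Gamma$. At each point of $\Gamma$, the rank of $\nabla^2\cL$ equals the codimension of $\Gamma$.
\end{assumption}

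We subtract a constant from $\cL$ so that $\cL=0$ on $\Gamma$.

\section{Theoretical Analysis of AGMs}\label{sec:theory}

\paragraph{The Class of Methods.}
With i.i.d.\ samples $\xi_k$ and $G_k:=\nabla\ell(\theta_k;\xi_k)$, an AGM performs the updates
\begin{align*}
m_{k+1}&=\beta_1m_k+(1-\beta_1)G_k,\\
v_{k+1}&=\beta_2v_k+(1-\beta_2)V(G_kG_k^\top),\\
\theta_{k+1}&=\theta_k-\eta S(v_{k+1})m_{k+1}.
\end{align*}

\begin{assumption}\label{as:agm}
The map $V:\R^{d\times d}\to\R^D$ is linear, and $V(ww^\top)\in\R^D_{\ge0}$ for all $w$. The map $S$ is $C^4$ on $\R^D_{\ge0}$, and its values are symmetric matrices with $S(v)\succeq I/R_0$. Finally, $0\le\beta_1\le0.9$ and $1-\beta_2=c\eta^2$ with $0<c\le\bar c$.
\end{assumption}

Fix a cube $Q=[0,R_1]^D$ that contains $V(ww^\top)$ whenever $|w|\le R$, and put $\cM:=\Gamma\times Q$. We allow any deterministic initial values with $|m_0|\le R$ and $v_0\in Q$, including $m_0=0$ and $v_0=0$. By convexity, $|m_k|\le R$ and $v_k\in Q$ for all $k$.

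Throughout, $\eta$ is sufficiently small. The threshold for $\eta$ and the constants in $C$ and $O(\cdot)$ are deterministic. They may depend on the data in the assumptions, the horizon $T$ and the test function $g$. They do not depend on $\eta$, on the step $k$, or on the initial state.

\subsection{The Slow SDE and the Main Theorem}

\begin{definition}[Preconditioned Flow Projection]
Let $\Phi(\theta,v)$ be the limit as $t\to\infty$ of the solution of $\dot x=-S(v)\nabla\cL(x)$ with $x(0)=\theta$, provided that the limit exists and lies in $\Gamma$. Otherwise let $\Phi(\theta,v)$ be a fixed point $\theta_{\rm null}\notin\Gamma$.
\end{definition}

This is the map $\Phi_{S(v)}(\theta)$ of \citet{li2025}. For $(\zeta,v)\in\cM$, abbreviate $S=S(v)$, $\Sigma=\Sigma(\zeta)$, $A=S\nabla^2\cL(\zeta)$ and $\Pi=\partial\Phi(\zeta,v)$, and set
\[
\Sigma_\parallel:=\Pi S\Sigma S\Pi^\top,\qquad
\Sigma_\diamond:=S\Sigma S-\Sigma_\parallel,\qquad
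\widehat\Sigma_\diamond:=\int_0^\infty e^{-tA}\,\Sigma_\diamond\,e^{-tA^\top}\dd t .
\]
The projection of an infinitesimal step is given by It\^o's formula:
\begin{equation}\label{eq:P}
P_{\zeta,S}(B\,\dd W_t+w\,\dd t):=\Pi B\,\dd W_t+\bigl(\Pi w+\tfrac12\partial^2\Phi(\zeta,v)[BB^\top]\bigr)\dd t .
\end{equation}

\begin{definition}[Slow SDE for AGMs]
The slow SDE for $X(t)=(\zeta(t),v(t))$ is
\begin{equation}\label{eq:sde}
\dd\zeta=P_{\zeta,S}\Bigl(\Sigma_\parallel^{1/2}\dd W_t-\tfrac12S\,\nabla^3\cL(\zeta)[\widehat\Sigma_\diamond]\,\dd t\Bigr),
\qquad
\dd v=c\,\bigl(V(\Sigma(\zeta))-v\bigr)\dd t .
\end{equation}
A solution is an $\cM$-valued It\^o process with this drift and this diffusion covariance.
\end{definition}

Lemma~\ref{lem:coeff} shows that \eqref{eq:sde} is well defined, and that it has drift $b$ and covariance $\sigma\sigma^\top$, where
\begin{equation}\label{eq:coeff}
b(\zeta,v):=\begin{pmatrix}\frac12\partial^2\Phi(\zeta,v)[S\Sigma S]\\[2pt] c\,(V(\Sigma)-v)\end{pmatrix},
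\qquad
\sigma(\zeta,v):=\begin{pmatrix}\Pi S\Sigma^{1/2}\\ 0\end{pmatrix}.
\end{equation}
Write $\bar X_k:=(\Phi(\theta_k,v_k),v_k)$ for the projected state of the AGM.

\begin{theorem}[Slow SDE Approximation]\label{thm:main}
Under Assumptions~\ref{as:smooth}, \ref{as:manifold} and~\ref{as:agm}, equation \eqref{eq:sde} has a solution from every point of $\cM$, and there is $\epsilon_0>0$ with the following property. Let $\theta_0\in\Gamma^{\epsilon_0}$, let $X$ be any solution with $X(0)=\bar X_0$, and let $K:=\lfloor T\eta^{-2}\rfloor$ with $T>0$. Then every $g\in C^2(\R^{d+D})$ satisfies
\[
\max_{0\le k\le K}\bigl|\E\,g(\bar X_k)-\E\,g(X(k\eta^2))\bigr|=O(\sqrt\eta).
\]
\end{theorem}

\citet{li2025} start the comparison after $K_0$ preliminary steps, and their Theorem B.1 also asserts convergence during those steps. The next two results recover these statements.

\begin{theorem}[Convergence]\label{thm:conv}
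Under the same assumptions, there is a constant $C_0$ such that the following holds. Let $\theta_0\in\Gamma^{\epsilon_0}$, $C_0\eta^{-1}\log(1/\eta)\le K_0\le\eta^{-2}$ and $\delta\in(\eta^{200},1)$. With probability at least $1-\delta$, we have $\theta_{K_0}\in\Gamma^{\epsilon_0}$ and
\[
\cL(\theta_{K_0})+|\theta_{K_0}-\Phi(\theta_{K_0},v_{K_0})|^2=O\bigl(\eta\log(2/\delta)\bigr).
\]
\end{theorem}

\begin{corollary}[The Main Theorem of Li, Wen and Lyu]\label{cor:source}
Under the same assumptions, let $\theta_0\in\Gamma^{\epsilon_0/2}$, $g\in C^2$, and $K_0=\lfloor C\log(1/\eta)\rfloor$ for any fixed $C>0$. Then, almost surely,
\[
\max_{0\le k\le K}\Bigl|\E\bigl[g(\bar X_{K_0+k})\bigm|\bar X_{K_0}\bigr]-\E\bigl[g(X(k\eta^2))\bigm|X(0)=\bar X_{K_0}\bigr]\Bigr|=O(\sqrt\eta).
\]
For $K_0$ as in Theorem~\ref{thm:conv}, the same bound holds conditionally on the event in that theorem.
\end{corollary}

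\subsection{Relation to the Printed Slow SDE}\label{sec:interpretation}

\paragraph{The Corrections.}
The coefficients \eqref{eq:coeff} are the ones that \citet[Appendix E.4.1]{li2025} use in their weak approximation argument, with their $\Sigma(\zeta,S)$ read as $S\Sigma S$. Their Definitions 4.2 and 4.3 differ from \eqref{eq:P} and \eqref{eq:sde} in three places.
\begin{enumerate}
\item The transpose in $\Sigma_\parallel$ is omitted, although $\Pi$ need not be symmetric.
\item The drift has $\Sigma_\diamond$ in place of $\widehat\Sigma_\diamond$. The hat is present in their equation (1) for SGD, which is the case $S=I$ of \eqref{eq:sde}.
\item The $\dd t$ term of \eqref{eq:P} carries an additional factor $S$.
\end{enumerate}
The extra factor appears to come from the change of variable $\theta=S^{1/2}\theta'$ in their Lemma E.4. The Jacobian of the projection becomes $S^{-1/2}\Pi S^{1/2}$ under this change, but it is written there as $S^{1/2}\Pi S^{1/2}$.

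\paragraph{Example: A Circle.}
The theorem cannot hold with the formula as printed. Let $\Gamma$ be the unit circle in $\R^2$, with $\cL(\theta)=\frac12(|\theta|-1)^2$ nearby, $\Sigma=I$ and $S\equiv sI$. Then $\Phi(\theta,v)=\theta/|\theta|$ and $\Pi=I-\zeta\zeta^\top$. Also $\partial^2\Phi[\Pi]=-\zeta$, and the $\nabla^3\cL$ term vanishes. Equation \eqref{eq:sde} reads $\dd\zeta=s\Pi\,\dd W_t-\frac12s^2\zeta\,\dd t$, a Brownian motion on the circle. The printed equation has $s^3$ in place of $s^2$. It gives $\dd|\zeta|^2=(s^2-s^3)\dd t$, so it has no $\Gamma$-valued solution when $s\ne1$.

\paragraph{Label Noise.}
Suppose that $\Sigma=\alpha\nabla^2\cL$ on $\Gamma$ with $\alpha>0$, so that $S\Sigma S=\frac\alpha2(AS+SA^\top)$. By \eqref{eq:derivs} below, $\sigma=0$ and $\dot\zeta=-\frac\alpha4\Pi S\,\nabla^3\cL[S]$. The kernel of $\Pi S$ is the normal space of $\Gamma$. The equilibria are therefore the points where $v=V(\Sigma)$ and $\nabla^3\cL[S]$ is normal to $\Gamma$. This is the condition from which \citet{li2025} obtain their implicit regularizers, so the corrections do not affect them.

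\subsection{Technical Difficulties and Proof Insights}

\subsubsection{Convergence of AGMs}

Momentum makes each update depend on all earlier gradients. Shifting $\theta_k$ by a multiple of $\eta S(v_k)m_k$ removes this dependence: the shifted point $x_k$ takes a preconditioned SGD step, up to an error $O(\eta^3)$. Near $\Gamma$, the variable $Y_k=\exp(\lambda\cL(x_k)/\eta)$ then satisfies
\[
\E_kY_{k+1}\le e^{C\eta}\,Y_k^{1-a\eta}
\]
for suitable constants $a,\lambda>0$. This one inequality controls the approach to $\Gamma$, the mean distance to $\Gamma$, and the probability of escape. It replaces the induction on tail bounds and the auxiliary loss in Appendix D of \citet{li2025}.

\subsubsection{Why Single Steps Suffice}

The block method expands the dynamics around a point of $\Gamma$ that stays fixed for many steps. It must therefore follow the moments of the displacement from that point. We expand $\Phi$ around the current iterate, where the identity $\partial\Phi\,S\nabla\cL=0$ cancels the gradient. The first two moments of one projected step then equal $\eta^2b$ and $\eta^2\sigma\sigma^\top$, up to an error
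\[
O\bigl(\eta^3+\eta^2\,\dist(x_k,\Gamma)\bigr).
\]
The distance is $O(\sqrt\eta)$ on average, so these errors sum to $O(\sqrt\eta)$ over $K$ steps. The initial approach to $\Gamma$ adds only $O(\eta)$ to the sum, which is why no burn-in is needed. Finally, any two processes with these one-step moments are weakly close, because both are close to the same Euler scheme.

\section{Conclusions}

The slow SDE approximation for AGMs follows from estimates on single steps, and this route improves the error from $\widetilde O(\eta^{1/4})$ to $O(\eta^{1/2})$. We do not claim that the new exponent is optimal. We have kept the smoothness assumption that \citet{li2025} place on $S$, which for Adam requires smoothing the square root near zero. It would be interesting to know whether a similar argument gives rates in the regimes of \citet{zhang2026}, where the preconditioner moves faster.

{\small
\begin{thebibliography}{99}

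\bibitem[Blanc et~al.(2020)]{blanc2020}
G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. In \emph{COLT}, 2020.

\bibitem[Damian et~al.(2021)]{damian2021}
A.~Damian, T.~Ma, and J.~D. Lee. Label noise SGD provably prefers flat global minimizers. In \emph{NeurIPS}, 2021.

\bibitem[Falconer(1983)]{falconer1983}
K.~J. Falconer. Differentiation of the limit mapping in a dynamical system. \emph{J. London Math. Soc.}, 27, 1983.

\bibitem[Ghadimi et~al.(2015)]{ghadimi2015}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.

\bibitem[Gu et~al.(2023)]{gu2023}
X.~Gu, K.~Lyu, L.~Huang, and S.~Arora. Why (and when) does Local SGD generalize better than SGD? In \emph{ICLR}, 2023.

\bibitem[Hajek(1982)]{hajek1982}
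B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14, 1982.

\bibitem[Harvey et~al.(2019)]{harvey2019}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.

\bibitem[Irwin(1970)]{irwin1970}
M.~C. Irwin. On the stable manifold theorem. \emph{Bull. London Math. Soc.}, 2, 1970.

\bibitem[Katzenberger(1991)]{katzenberger1991}
G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1991.

\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Li et~al.(2019)]{li2019}
Q.~Li, C.~Tai, and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{JMLR}, 20, 2019.

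\bibitem[Li et~al.(2025)]{li2025}
X.~Li, H.~Wen, and K.~Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. In \emph{NeurIPS}, 2025. arXiv:2511.02773.

\bibitem[Li et~al.(2022)]{li2022}
Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022. arXiv:2110.06914.

\bibitem[Liu et~al.(2020)]{liu2020}
Y.~Liu, Y.~Gao, and W.~Yin. An improved analysis of stochastic gradient descent with momentum. In \emph{NeurIPS}, 2020.

\bibitem[Parsons and Rogers(2017)]{parsons2017}
T.~L. Parsons and T.~Rogers. Dimension reduction for stochastic dynamical systems forced onto a manifold by large drift: A constructive approach with examples from theoretical biology. \emph{J. Phys. A}, 50, 2017.

\bibitem[Talay and Tubaro(1990)]{talay1990}
D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 1990.

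\bibitem[Trotter(1959)]{trotter1959}
H.~F. Trotter. An elementary proof of the central limit theorem. \emph{Arch. Math.}, 10, 1959.

\bibitem[Wang et~al.(2024)]{wang2024}
R.~Wang, S.~Malladi, T.~Wang, K.~Lyu, and Z.~Li. The marginal value of momentum for small learning rate SGD. In \emph{ICLR}, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026}
K.~Zhang, H.~Wen, X.~Li, and K.~Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236, 2026.

\end{thebibliography}
}

\appendix

\section{Constructing the Working Zone}\label{app:zone}

We first find a neighborhood of $\Gamma$ in which the loss grows quadratically and the projection is smooth.

\begin{lemma}[Working Zone]\label{lem:zone}
There are $\epsilon,\mu>0$ with the following properties.
\begin{enumerate}
\item On $\Gamma^{2\epsilon}$ we have $\mu\,\dist(\theta,\Gamma)^2\le\cL(\theta)\le C\,\dist(\theta,\Gamma)^2$ and $|\nabla\cL(\theta)|^2\ge2\mu\cL(\theta)$.
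\item On an open neighborhood of $\Gamma^{2\epsilon}\times Q$, the map $\Phi$ is $\Gamma$-valued and $C^3$, and
\begin{equation}\label{eq:cancel}
\partial\Phi(\theta,v)\,S(v)\nabla\cL(\theta)=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $\zeta\in\Gamma$, the Hessian $H=\nabla^2\cL(\zeta)$ is positive semidefinite. It vanishes on the tangent space because $\nabla\cL=0$ on $\Gamma$. By the rank condition and compactness, it is uniformly positive definite on the normal space. Write $\theta=\zeta+w$, where $\zeta$ is a nearest point of $\Gamma$, so that $w$ is normal. Then $\cL(\theta)=\frac12w^\top Hw+O(|w|^3)$ and $\nabla\cL(\theta)=Hw+O(|w|^2)$. This gives Part 1.

For Part 2, by compactness it suffices to work near one point $(\zeta_*,v_*)\in\cM$. There $A=SH$ is similar to $S^{1/2}HS^{1/2}$, so it is diagonalizable with nonnegative eigenvalues. Hence $\R^d=\ker A\oplus\operatorname{range}A$, and $\ker A$ is the tangent space. We denote the two components of a vector by the subscripts $0$ and $+$. Choose $\gamma>0$ smaller than every positive eigenvalue of $A$.

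Let $\cB$ be the Banach space of continuous paths $y:[0,\infty)\to\R^d$ with $\|y\|:=\sup_te^{\gamma t}|y(t)|<\infty$. Let $\cB^1$ be the space of $C^1$ paths with finite norm $\|y\|+\|\dot y\|$. For $v$ near $v_*$, define
\[
\Psi(\zeta,y,v):=\bigl(\zeta+y(0),\ \dot y+S(v)\nabla\cL(\zeta+y),\ v\bigr)\in\R^d\times\cB\times\R^D,
\qquad \zeta\in\Gamma,\ y\in\cB^1 .
\]
This map is $C^3$. Indeed, $\nabla\cL(\zeta+w)=B(\zeta,w)w$, where $B(\zeta,w):=\int_0^1\nabla^2\cL(\zeta+sw)\,\dd s$ is $C^3$. The map $(\zeta,y)\mapsto B(\zeta,y(\cdot))$ is $C^3$ into the bounded continuous paths, because the derivatives of $B$ are uniformly continuous on bounded sets. Multiplication of a bounded path by a path in $\cB$ is a bounded bilinear map into $\cB$.

The derivative of $\Psi$ at $(\zeta_*,0,v_*)$ is $(u,y,\nu)\mapsto(u+y(0),\,\dot y+Ay,\,\nu)$, where $u\in\ker A$. It is an isomorphism, since the equations $u+y(0)=p$ and $\dot y+Ay=f$ have the unique solution
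\[
y_0(t)=-\int_t^\infty f_0(s)\,\dd s,\qquad
y_+(t)=e^{-tA}p_++\int_0^te^{-(t-s)A}f_+(s)\,\dd s,\qquad
u=p_0-y_0(0)
\]
with $y\in\cB^1$. By the inverse function theorem, $(\zeta,y,v)=\Psi^{-1}(\theta,0,v)$ is a $C^3$ function of $(\theta,v)$ near $(\zeta_*,v_*)$. The path $\zeta+y(t)$ is the preconditioned flow from $\theta$, and it converges to $\zeta$. So $\Phi(\theta,v)=\zeta$ is $C^3$. Since $\Phi$ is constant along the flow, \eqref{eq:cancel} follows.
\end{proof}

In particular, $\Phi$ and its first two derivatives are bounded and Lipschitz on the compact set $\Gamma^{2\epsilon}\times Q$. For $\zeta\in\Gamma$ we have $\Phi(\zeta,v)=\zeta$, and hence $\partial_v\Phi(\zeta,v)=0$. On $\Gamma^{2\epsilon}\times Q$ it follows that
\begin{equation}\label{eq:small}
|\Phi(\theta,v)-\theta|+|\partial_v\Phi(\theta,v)|+|\nabla\cL(\theta)|=O(\dist(\theta,\Gamma)).
\end{equation}

\section{Proof of the Convergence of AGMs}\label{app:conv}

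Write $S_k:=S(v_k)$ and define the shifted iterate
\[
x_k:=\theta_k-\frac{\eta\beta_1}{1-\beta_1}S_km_k=\theta_k+O(\eta).
\]
The update rule gives
\[
x_{k+1}=\theta_k-\frac{\eta}{1-\beta_1}S_{k+1}m_{k+1}
=\theta_k-\frac{\eta\beta_1}{1-\beta_1}S_{k+1}m_k-\eta S_{k+1}G_k .
\]
Since $v_{k+1}-v_k=O(\eta^2)$, we have $S_{k+1}=S_k+O(\eta^2)$, and therefore
\begin{equation}\label{eq:shift}
x_{k+1}=x_k-\eta S_kG_k+O(\eta^3).
\end{equation}

Choose $\epsilon_0\in(0,\epsilon/2)$ so that $\cL\le\mu\epsilon^2/2$ on $\Gamma^{2\epsilon_0}$. From now on $\theta_0\in\Gamma^{\epsilon_0}$, so that $x_0\in\Gamma^{2\epsilon_0}$. Let
\[
\tau:=\inf\{k:x_k\notin\Gamma^\epsilon\}.
\]
For $k<\tau$, both $\theta_k$ and the segment $[x_k,x_{k+1}]$ lie in $\Gamma^{2\epsilon}$, where Lemma~\ref{lem:zone} applies.

\begin{lemma}[Exponential Moment]\label{lem:exp}
There are constants $a,\lambda,\kappa>0$ such that, for all $k\ge0$,
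\begin{equation}\label{eq:exp}
\E\Bigl[\one_{k\le\tau}\exp\Bigl(\frac\lambda\eta\bigl(\cL(x_k)-e^{-a\eta k}\cL(x_0)\bigr)\Bigr)\Bigr]\le C,
\end{equation}
and consequently
\begin{equation}\label{eq:conf}
\Prob(\tau\le k)\le Cke^{-\kappa/\eta},\qquad
\E\bigl[\one_{k\le\tau}\,\dist(x_k,\Gamma)\bigr]\le C\bigl(e^{-a\eta k/2}+\sqrt\eta\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The noise $z_k:=G_k-\nabla\cL(\theta_k)$ is bounded and has $\E_kz_k=0$. Also $G_k=\nabla\cL(x_k)+z_k+O(\eta)$. For $k<\tau$, Taylor's theorem and \eqref{eq:shift} give
\[
\cL(x_{k+1})\le\cL(x_k)-\frac\eta{R_0}|\nabla\cL(x_k)|^2-\eta\langle S_k\nabla\cL(x_k),z_k\rangle+C\eta^2 .
\]
Hoeffding's lemma states that $\E e^U\le e^{s^2/2}$ if $\E U=0$ and $|U|\le s$. Hence there is a constant $C_1$ such that, for every $\lambda$,
\[
\E_k\exp\bigl(-\lambda\langle S_k\nabla\cL(x_k),z_k\rangle\bigr)\le\exp\bigl(C_1\lambda^2|\nabla\cL(x_k)|^2\bigr).
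\]
Set $\lambda:=1/(2C_1R_0)$, $a:=\mu/R_0$ and $Y_k:=\exp(\lambda\cL(x_k)/\eta)$. Using $|\nabla\cL|^2\ge2\mu\cL$, we obtain for $k<\tau$
\[
\E_kY_{k+1}\le Y_k\exp\Bigl(-\frac\lambda{2R_0}|\nabla\cL(x_k)|^2+C\eta\Bigr)\le e^{C\eta}\,Y_k^{1-a\eta}.
\]
The event $\{k+1\le\tau\}=\{k<\tau\}$ is known at time $k$. By Jensen's inequality, $w_k:=\E[\one_{k\le\tau}Y_k]$ therefore satisfies $w_{k+1}\le e^{C\eta}w_k^{1-a\eta}$. Induction gives $w_k\le\exp\bigl(C/a+(1-a\eta)^k\lambda\cL(x_0)/\eta\bigr)$, which implies \eqref{eq:exp}.

On $\{\tau=k\}$ we have $\cL(x_k)\ge\mu\epsilon^2$, while $\cL(x_0)\le\mu\epsilon^2/2$. So \eqref{eq:exp} gives $\Prob(\tau=k)\le Ce^{-\kappa/\eta}$ with $\kappa:=\lambda\mu\epsilon^2/2$. Summing proves the first bound in \eqref{eq:conf}. Applying $s\le e^s$ in \eqref{eq:exp} gives $\E[\one_{k\le\tau}\cL(x_k)]\le C(e^{-a\eta k}+\eta)$. The second bound follows from Part 1 of Lemma~\ref{lem:zone} and the Cauchy--Schwarz inequality.
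\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Take $C_0=1/a$, so that $e^{-a\eta K_0}\le\eta$. By \eqref{eq:conf}, $\Prob(\tau\le K_0)\le\delta/2$. By Markov's inequality and \eqref{eq:exp}, outside a further event of probability at most $\delta/2$ we have $\cL(x_{K_0})=O(\eta\log(2/\delta))$. Since $\theta_{K_0}=x_{K_0}+O(\eta)$, this gives $\dist(\theta_{K_0},\Gamma)^2=O(\eta\log(2/\delta))$. All the claims now follow from Part 1 of Lemma~\ref{lem:zone} and \eqref{eq:small}.
\end{proof}

\section{Proof of the SDE Approximation of AGMs}\label{app:sde}

We identify the coefficients of the slow SDE, match them with the moments of one step, and show that these moments determine the law of a process up to $O(\sqrt\eta)$.

\subsection{The Coefficients of the Slow SDE}

\begin{lemma}\label{lem:coeff}
Equation \eqref{eq:sde} has drift $b$ and covariance $\sigma\sigma^\top$. The functions $b$ and $\sigma$ extend from $\cM$ to compactly supported $C^2$ functions on $\R^{d+D}$.
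\end{lemma}

\begin{proof}
Let $\zeta\in\Gamma$, and let $v$ range over a small neighborhood of $Q$. Differentiate \eqref{eq:cancel} once and twice at $\zeta$. Since $\nabla\cL(\zeta)=0$, we get
\begin{equation}\label{eq:derivs}
\Pi A=0,\qquad \partial^2\Phi[AM+MA^\top]=-\Pi S\,\nabla^3\cL[M]\quad\text{for every matrix }M.
\end{equation}
As $\Phi$ fixes $\Gamma$, the matrix $\Pi$ is the identity on the tangent space $\ker A$. So $\Pi$ is the projection onto $\ker A$ along $\operatorname{range}A$, and $e^{-tA}\to\Pi$ exponentially fast. Because $\Pi\Sigma_\diamond\Pi^\top=0$, the integral defining $\widehat\Sigma_\diamond$ converges, and
\begin{equation}\label{eq:lyap}
A\widehat\Sigma_\diamond+\widehat\Sigma_\diamond A^\top=\Sigma_\diamond,\qquad \Pi\widehat\Sigma_\diamond\Pi^\top=0 .
\end{equation}
By \eqref{eq:derivs} and \eqref{eq:lyap}, the drift of $\zeta$ in \eqref{eq:sde} is
\begin{equation}\label{eq:drift}
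\tfrac12\partial^2\Phi[\Sigma_\parallel]-\tfrac12\Pi S\,\nabla^3\cL[\widehat\Sigma_\diamond]
=\tfrac12\partial^2\Phi[\Sigma_\parallel+\Sigma_\diamond]
=\tfrac12\partial^2\Phi[S\Sigma S].
\end{equation}
Its covariance is $\Pi\Sigma_\parallel\Pi^\top=\Sigma_\parallel$. This proves the first claim.

The functions $\Pi$, $A$, $\sigma$, $\Sigma_\parallel$, $\Sigma_\diamond$ and $\nabla^3\cL$ are $C^2$ in $(\zeta,v)$. We check that both terms on the left of \eqref{eq:drift} are $C^2$ as well.

For the first term, let $\pi$ be the nearest-point projection onto $\Gamma$, which is $C^\infty$ near $\Gamma$. Differentiate $\Phi(\pi(\theta),v)=\pi(\theta)$ twice in a tangent direction $u$. This gives $\partial^2\Phi[uu^\top]=(I-\Pi)\partial^2\pi[uu^\top]$. Hence $\partial^2\Phi[\Sigma_\parallel]=(I-\Pi)\partial^2\pi[\Sigma_\parallel]$, which is $C^2$.

For the second term, let $(u_i)$ be an eigenbasis of $A$ with eigenvalues $\lambda_i$. The linear map $M\mapsto AM+MA^\top+\Pi M\Pi^\top$ multiplies $u_iu_j^\top$ by $1$ if $\lambda_i=\lambda_j=0$, and by $\lambda_i+\lambda_j>0$ otherwise. So it is invertible, and its inverse is $C^2$ in $(\zeta,v)$. By \eqref{eq:lyap} the inverse sends $\Sigma_\diamond$ to $\widehat\Sigma_\diamond$, which is therefore $C^2$.

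To extend $b$ and $\sigma$, evaluate them at $(\pi(\theta),v)$ and multiply by a smooth cutoff equal to $1$ on $\cM$.
\end{proof}

We fix these extensions for the rest of the proof.

\subsection{Moment Calculation for One Step}

\begin{definition}[Consistent Process]
Let $(Z_k)_{k\le K}$ be an adapted process in $\R^{d+D}$, with $Z_0$ deterministic and increments $\Delta_k:=Z_{k+1}-Z_k$. We call it \emph{consistent} if
\begin{gather*}
\E_k\Delta_k=\eta^2b(Z_k)+O(\eta^2r_k),\qquad
\E_k[\Delta_k\Delta_k^\top]=\eta^2\sigma\sigma^\top(Z_k)+O(\eta^2r_k),\\
\E_k|\Delta_k|^3=O(\eta^3),
\end{gather*}
for some random variables $r_k\ge0$ with $\eta^2\sum_{k<K}\E\,r_k=O(\sqrt\eta)$.
\end{definition}

\begin{lemma}\label{lem:moments}
The following processes are consistent:
\begin{enumerate}
\item the stopped projection $Z_k:=(\Phi(x_{k\wedge\tau},v_{k\wedge\tau}),\,v_{k\wedge\tau})$, which takes values in $\cM$;
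\item $X(k\eta^2)$, for any It\^o process $X$ with drift $b(X)$, covariance $\sigma\sigma^\top(X)$ and deterministic $X(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, let $r_k:=\eta+\dist(x_k,\Gamma)$ if $k<\tau$, and $r_k:=1$ otherwise. By \eqref{eq:conf},
\[
\eta^2\sum_{k<K}\E\,r_k\le C\eta^2\sum_{k<K}\bigl(e^{-a\eta k/2}+\sqrt\eta+Ke^{-\kappa/\eta}\bigr)=O(\sqrt\eta).
\]
For $k\ge\tau$, the moment conditions hold because $\Delta_k=0$ and $b,\sigma$ are bounded.

Now let $k<\tau$, and write $\phi_k:=\Phi(x_k,v_k)$. We expand $\Phi$ at $(x_k,v_k)$, using \eqref{eq:shift} and $v_{k+1}-v_k=O(\eta^2)$. The term with $\partial_v\Phi$ is $O(\eta^2r_k)$ by \eqref{eq:small}, so
\begin{equation}\label{eq:taylor}
\phi_{k+1}-\phi_k=-\eta\,\partial\Phi(x_k,v_k)S_kG_k+\frac{\eta^2}2\,\partial^2\Phi(x_k,v_k)[S_kG_kG_k^\top S_k]+O(\eta^2r_k).
\end{equation}
By \eqref{eq:cancel} at $(\theta_k,v_k)$, the conditional mean of the first term equals
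\[
-\eta\,\bigl(\partial\Phi(x_k,v_k)-\partial\Phi(\theta_k,v_k)\bigr)S_k\nabla\cL(\theta_k)=\eta\cdot O(\eta)\cdot O(r_k).
\]
By \eqref{eq:small}, both $x_k$ and $\theta_k$ are within $O(r_k)$ of $\phi_k$. So the first two derivatives of $\Phi$ at $(x_k,v_k)$ are within $O(r_k)$ of their values at $Z_k$, and
\[
\E_k[G_kG_k^\top]=\Sigma(\theta_k)+\nabla\cL(\theta_k)\nabla\cL(\theta_k)^\top=\Sigma(\phi_k)+O(r_k).
\]
Substituting these estimates into \eqref{eq:taylor} and into $v_{k+1}-v_k=c\eta^2(V(G_kG_k^\top)-v_k)$ gives the first moment. The second and third moments follow from the same estimates and from $\Delta_k=(-\eta\,\partial\Phi(x_k,v_k)S_kG_k,\,0)+O(\eta^2)$.

For Part 2, put $U_s:=X(k\eta^2+s)-X(k\eta^2)$ for $0\le s\le\eta^2$. The coefficients are bounded, so the Burkholder--Davis--Gundy inequality gives $\E_k|U_s|^3=O(\eta^3)$. By It\^o's formula,
\[
\E_k\Delta_k=\int_0^{\eta^2}\E_k\,b\,\dd s,\qquad
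\E_k[\Delta_k\Delta_k^\top]=\int_0^{\eta^2}\E_k\bigl[\sigma\sigma^\top+U_sb^\top+bU_s^\top\bigr]\dd s,
\]
with $b$ and $\sigma$ evaluated at $X(k\eta^2)+U_s$. Since they are bounded and Lipschitz, we may take $r_k=\eta$.
\end{proof}

\subsection{Weak Approximation}

\begin{lemma}[Comparison]\label{lem:compare}
Let $Z$ and $Z'$ be consistent processes with $|Z_0-Z_0'|=O(\eta)$, and let $g$ be a compactly supported $C^2$ function. Then $\max_{n\le K}|\E\,g(Z_n)-\E\,g(Z_n')|=O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Convolve $b,\sigma,g$ with a smooth probability density rescaled to have support of radius $\sqrt\eta$. The results $\tilde b,\tilde\sigma,\tilde g$ are uniformly within $O(\sqrt\eta)$ of $b,\sigma,g$. Their derivatives of order at most two are $O(1)$, and their third derivatives are $O(\eta^{-1/2})$. With $\omega$ uniform on $\{\pm1\}^d$, define an Euler step and its transition operator by
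\[
F(z):=z+\eta^2\tilde b(z)+\eta\,\tilde\sigma(z)\omega,\qquad (\cE f)(z):=\E f(F(z)).
\]

\emph{Step 1: derivatives of $\cE^n\tilde g$.} Let $N_j(f):=\sup_{z,\,|e|=1}|D^jf(z)[e,\dots,e]|$. By polarization, $N_j(f)$ bounds all derivatives of order $j$ up to a constant. Fix $z$ and a unit vector $e$, and put $F_j:=D^jF(z)[e,\dots,e]$. Each of the random vectors
\begin{equation}\label{eq:four}
F(z)-z,\qquad F_1-e,\qquad F_2,\qquad \sqrt\eta\,F_3
\end{equation}
has size $O(\eta)$ and mean $O(\eta^2)$. The first three derivatives of $\cE f$ at $z$ in the direction $e$ are the expectations of
\[
Df[F_1],\qquad D^2f[F_1,F_1]+Df[F_2],\qquad D^3f[F_1,F_1,F_1]+3D^2f[F_1,F_2]+Df[F_3],
\]
where the derivatives of $f$ are taken at $F(z)$.

Write $N_j=N_j(f)$. Since $|F_1|^j=1+j\langle e,F_1-e\rangle+O(\eta^2)$, the leading term of the $j$th expression has mean at most $(1+C\eta^2)N_j$ in absolute value. In the other three terms, first replace $F(z)$ by $z$ and $F_1$ by $e$, and then take the mean of $F_2$ or $F_3$. The bounds on \eqref{eq:four} give
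\begin{gather*}
|\E\,Df[F_2]|+\sqrt\eta\,|\E\,Df[F_3]|\le C\eta^2(N_1+N_2),\\
|\E\,D^2f[F_1,F_2]|\le C\eta^2(N_2+N_3).
\end{gather*}
Thus the seminorm $\|f\|_*:=N_1+N_2+\sqrt\eta\,N_3$ satisfies $\|\cE f\|_*\le(1+C\eta^2)\|f\|_*$. For $f_n:=\cE^n\tilde g$ and $n\le K$, we conclude that
\begin{equation}\label{eq:reg}
\|f_n\|_*\le e^{CT}\|\tilde g\|_*=O(1).
\end{equation}

\emph{Step 2: replacing one step at a time.} The increment $F(z)-z$ has size $O(\eta)$, mean $\eta^2b(z)+O(\eta^{5/2})$, and second moment $\eta^2\sigma\sigma^\top(z)+O(\eta^{5/2})$. Expand $f_j(Z_{k+1})$ and $f_j(F(Z_k))$ to second order at $Z_k$. By \eqref{eq:reg}, both remainders have conditional mean $O(\eta^{-1/2}\eta^3)$. Consistency therefore gives, for $j,k<K$,
\[
\bigl|\E_kf_j(Z_{k+1})-f_{j+1}(Z_k)\bigr|\le C\eta^2(r_k+\sqrt\eta).
\]
Take $j=n-k-1$, take expectations, and sum over $k<n$. The sum telescopes, and we obtain
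\[
|\E\,\tilde g(Z_n)-f_n(Z_0)|\le C\eta^2\sum_{k<n}(\E\,r_k+\sqrt\eta)=O(\sqrt\eta).
\]
The same bound holds for $Z'$. The lemma follows, since $|f_n(Z_0)-f_n(Z_0')|=O(\eta)$ by \eqref{eq:reg} and $|\tilde g-g|=O(\sqrt\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:source}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence.} Given $(\zeta,v)\in\cM$, let $X$ solve the Lipschitz equation $\dd X=b(X)\dd t+\sigma(X)\dd W_t$ in $\R^{d+D}$ with $X(0)=(\zeta,v)$. We show that $X$ stays in $\cM$. Fix $t>0$, and run the AGM from $\theta_0=\zeta$, $m_0=0$, $v_0=v$, with the same $c$ and with $\eta=\sqrt{t/n}$. Its stopped projection starts at $X(0)$ and lies in $\cM$.

Let $g\ge0$ be a smooth bump function supported away from $\cM$. Lemmas~\ref{lem:moments} and~\ref{lem:compare}, with $T=t$, give $\E\,g(X(t))=O(\sqrt\eta)$. Letting $n\to\infty$ shows that $\E\,g(X(t))=0$. Hence $X(t)\in\cM$ almost surely for each $t$, and by continuity for all $t$ at once. By Lemma~\ref{lem:coeff}, $X$ solves \eqref{eq:sde}.

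\emph{Approximation.} Let $Z$ be the stopped projection of the given AGM. The points $\bar X_k$, $Z_k$ and $X(t)$ all lie in the compact set $(\Gamma\cup\{\theta_{\rm null}\})\times Q$, so we may assume that $g$ has compact support. For $k<\tau$ we have $|\bar X_k-Z_k|=O(\eta)$, because $x_k=\theta_k+O(\eta)$. By \eqref{eq:conf}, for all $k\le K$,
\[
|\E\,g(\bar X_k)-\E\,g(Z_k)|\le C\eta+C\,\Prob(\tau\le K)=O(\eta).
\]
Also $|Z_0-X(0)|=|Z_0-\bar X_0|=O(\eta)$. Lemmas~\ref{lem:moments} and~\ref{lem:compare} now give $|\E\,g(Z_k)-\E\,g(X(k\eta^2))|=O(\sqrt\eta)$ for all $k\le K$. Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Given the history up to time $K_0$, the later iterates form an AGM started at $(\theta_{K_0},m_{K_0},v_{K_0})$, with $|m_{K_0}|\le R$ and $v_{K_0}\in Q$. Theorem~\ref{thm:main} is uniform in the initial state, so it applies conditionally on this history whenever $\theta_{K_0}\in\Gamma^{\epsilon_0}$. For $K_0=\lfloor C\log(1/\eta)\rfloor$ this holds almost surely, since $|\theta_{K_0}-\theta_0|=O(\eta\log(1/\eta))$. For $K_0$ as in Theorem~\ref{thm:conv}, it holds on the event in that theorem, which is known at time $K_0$. In both cases the tower property gives the claim.
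\end{proof}

\end{document}
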